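# Tracking Truncated SVD Updates in Finite Precision Needs Nearly Quadratic Time under Formula-SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The truncated SVD of an evolving matrix is commonly maintained by applying each update to the current rank-$k$ approximation and truncating again. Deng et al. (2024) implement this process in update-sparsity time, which is $O(1)$ real-number operations per update when the rank and the update size are bounded. We show that this bound does not carry over to finite precision, even when every individual truncation is well conditioned.

Our tool is an exact simulation of bounded arithmetic programs by rank-14 truncations of a matrix with 154 rows. It works with weight updates from a fixed finite set, under an arbitrarily large constant ratio between kept and discarded singular values. It also works with column additions alone, using $O(\log T)$-bit integers and a singular value gap of at least 1.

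In both cases, estimating the squared norm of one row of the left singular vectors within $1/10$ after $T$ updates takes $T^{2-o(1)}$ time. This assumes that satisfiability of subexponential-size formulas admits no exponential speedup over exhaustive search (Formula-SETH). Multiple-precision arithmetic matches the bound at these matrix sizes. Unconditionally, a one-pass algorithm needs $\Omega(T)$ bits of memory. For weight updates with inverse-polynomial gap and accuracy, a zero-error data structure also needs $\Omega(\log T)$ amortized cell probes, already at rank one. All bounds concern the forward error relative to the exact update process.

## 1 Introduction

Truncated Singular Value Decompositions (truncated SVDs) supply representations of documents, users, items and graph nodes (Deerwester et al., 1990; Koren et al., 2009). The underlying matrices change over time, and recomputing the decomposition after each change is too expensive. The standard remedy, due to Zha and Simon (1999), applies the change to the current low-rank approximation and truncates the result.

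Deng et al. (2024) reproduce the output of this scheme at a cost independent of the matrix dimensions. An update $E$ of rank $s$ takes $O(nnz(E)(s+k)^2+(s+k)^3)$ time, and reading one representation takes $O(k^2)$ time. These bounds count operations on exact real numbers. Deng et al. note that their auxiliary $k\times k$ factors can become ill conditioned, and they suggest resetting these factors.

It is therefore natural to look for a finite-precision version of their theorem. One would expect such a version to exist when the entries are short and each truncation has a good spectral gap, because every single update is then a well-conditioned problem.

In this paper, we show that the obstacle lies in the update process itself, whatever the implementation. Repeated truncation can add, multiply and copy numbers exactly, and it can bring their remote binary digits to the front.

**Contributions.** Let $T$ be the number of updates.

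1. We simulate bounded arithmetic programs exactly, with a constant number of updates per instruction, at rank 14 on a matrix with 154 rows. Weight updates alone suffice, with $\sigma_{k+1}/\sigma_k$ below any prescribed constant. Column additions alone also suffice, with polynomially bounded integer entries and $\sigma_k-\sigma_{k+1}\ge1$.
2. We determine the cost of following these two families of sequences to constant accuracy. Under Formula-SETH it is $T^{1\pm o(1)}$ amortized time per update, even if all updates are known in advance (Theorem 1).
3. We prove two unconditional bounds. A one-pass algorithm for these families needs $\Omega(T)$ bits of memory (Theorem 1). For weight updates with inverse-polynomial gap and accuracy, a zero-error data structure with $\Theta(\log T)$-bit words needs $\Omega(\log T)$ amortized time, even for $k=1$ (Theorem 2).

## 2 Background and Notations

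If $\sigma_k(X)>\sigma_{k+1}(X)$, we write $[X]_k$ for the unique best rank-$k$ approximation of $X$. Starting from a rank-$k$ matrix $\widetilde A_0$ with $m$ rows, a weight update or a column addition produces

$$B_t=\widetilde A_{t-1}+D_tE_t^\top\quad\text{or}\quad B_t=[\,\widetilde A_{t-1}\;\;E_t\,],\qquad\text{and then}\quad \widetilde A_t=[B_t]_k. \tag{1}$$

This is the process in Definition 2 and Theorem 1 of Deng et al. Adding rows is the transposed operation.

A query returns a row $U_k[i]$ of the left singular vectors of $\widetilde A_t$. Singular vectors need not be unique, so we ask only for the *leverage score* $\mathrm{lev}_i=\|U_k[i]\|^2$, which does not depend on the basis.

**Definition 1.** A sequence of $T$ updates is *separated* if all input entries are rationals with $O(\log T)$-bit numerators and denominators, and $\sigma_k(B_t)-\sigma_{k+1}(B_t)\ge T^{-O(1)}$ for every $t$. To *track* a sequence is to output a specified leverage score of $\widetilde A_T$ with additive error at most $1/10$.

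Any data structure that returns the rows of $U_k$ with Euclidean error $1/25$ tracks its input.

**Hypothesis (Formula-SETH; Abboud et al., 2016).** There is no $\delta>0$ such that a bounded-error algorithm decides satisfiability of Boolean formulas with $n$ variables and size $2^{o(n)}$ in time $O(2^{(1-\delta)n})$.

**Notations.** $Q_W$ is the orthogonal projector onto a subspace $W$, and $H\ominus W=H\cap W^\perp$. Norms are Euclidean or spectral. The notation $\widetilde O$ hides polylogarithmic factors. Unless stated otherwise, time is measured on a word RAM with logarithmic word size.

### 2.1 Related Work

**Accuracy of Updating Schemes.** The process (1) goes back to Zha and Simon (1999). The factored storage used by Deng et al. builds on Brand (2006). Chahlaoui et al. (2003) analyze truncation and rounding errors for column additions, and Staykov (2026) bounds the accumulated truncation error. These works study the quality of the approximation. We know of no earlier lower bound on the cost of following (1) that grows with the number of updates.

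**Bit Complexity.** Anand et al. (2024) show that data structures for dynamic matrix expressions built from sums, products and inverses can be transferred to the word RAM with controlled precision. Our results show that repeated truncation behaves differently. Simulating computation by dynamical systems is an old idea (Moore, 1990). The precision needed to iterate a chaotic interval map is studied by Spandl (2010), and the power of exact unit-cost arithmetic by Allender et al. (2009).

**Hardness Assumptions.** Manuscripts from 2026 report subexponential algorithms for CNF formulas of fixed width, which would refute ETH and SETH (see Kundu et al., 2026). We use neither hypothesis. To our knowledge, these algorithms do not extend to general formulas of subexponential size. Abboud et al. (2016) show that a deterministic exponential speedup for such formulas would imply new circuit lower bounds.

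**Ideas Used.** Expressing arithmetic through intersections and orthogonal complements descends from von Staudt (see Herrmann and Ziegler, 2016). Factoring matrices into positive definite ones is studied by Ballantine (1968). Our reduction from satisfiability combines Barrington's theorem, Kronecker substitution, and the sum-of-squares device of Behrend (1946). Abboud et al. (2019) used that device to enforce consistency in Subset Sum. Evaluating a formula on many inputs through one univariate polynomial appears in Williams (2016).

## 3 Methodology

Section 3.1 builds three operations on an unknown subspace from updates that do not depend on the subspace. Section 3.2 combines them into arithmetic. Section 3.3 constructs programs that are hard to evaluate. Section 3.4 states the main results, and Section 3.5 compares them with the known bounds. Proofs are in Appendix A.

### 3.1 Operating on an Unknown Subspace

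We treat both types of update together. For weight updates we keep $S=\widetilde A$ symmetric, and for column additions we put $S=\widetilde A\widetilde A^\top$. In both cases an update has the form

$$S\gets[S+\Delta]_k .$$

For weight updates, $\Delta$ may be any symmetric matrix. For column additions, $\Delta=EE^\top$ is positive semidefinite.

Fix $d$ and let $m=10d+k$. Divide the coordinates into a *work space* $\mathbb R^d\oplus\mathbb R^d=\mathbb R^2\otimes\mathbb R^d$, a *scratch space* $\mathbb R^{8d}$, and $k$ *filler* coordinates. Let $\mathcal E$ be the sum of the work and scratch spaces.

For $W\subseteq\mathcal E$ with $\dim W\le k$, let $\Pi(W)$ be $Q_W$ plus the projector onto the first $k-\dim W$ filler coordinates. We say that the state *holds $W$ at level $\lambda$* if $S=\lambda\Pi(W)$.

**Definition 2.** Let $0<\eta<1$. A pair $(P,F)$ of rational subspaces of $\mathcal E$ is an *$\eta$-step* from $W$ to $W'$ if $W\perp P$, $W'=(W\oplus P)\cap F$, $\dim W'\le\dim W$, and

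$$R=Q_W+Q_P+Q_F-I_{\mathcal E}-Q_{W'}\quad\text{satisfies}\quad\|R\|\le\eta .$$

**Lemma 1.** An $\eta$-step can be performed by one update, which depends on $W$ and $W'$ only through their dimensions.

- A weight update takes $\Pi(W)$ to $\Pi(W')$, with $\sigma_1=\sigma_k=1$ and $\sigma_{k+1}\le\eta$.
- For any $0<c\le1$, a column addition takes $\lambda\Pi(W)$ to $(1+c)\lambda\Pi(W')$. The gap after the $k$-th eigenvalue of $S+\Delta$ is at least $c(1-\eta)\lambda$.

**Lemma 2 (Map and Cut).** Fix $\eta\in(0,1)$. Let $W$ range over subspaces of the work space of dimension at most $k$.

- **Map.** For each rational $G$ with $\det G>0$, one finite list of $\eta$-steps takes every $W$ to $GW$.
- **Cut.** For each rational $\nu\neq0$ and each $\kappa>0$, one finite list of $\eta$-steps takes every $W$ with $\|Q_W\nu\|\ge\kappa\|\nu\|$ to $W\cap\nu^\perp$.

Moreover, if $d$ is fixed and $G$ has $O(\log T)$-bit entries, Map can be done in $O(1)$ steps with $O(\log T)$-bit entries, for some $\eta\le1-T^{-O(1)}$.

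These two operations do not make a second copy of the stored information. For that purpose we add the same matrix on $V$ and on $V^\perp$, and use the fact that the truncation treats the two parts differently.

**Lemma 3.** Let $k=d$, let $q\in(0,1)$ be rational, and let $V\subset\mathbb R^d$ satisfy $0<\dim V<d$. Suppose that the state holds $(1,1)\otimes V$ at level $\lambda$. Then two updates, independent of $V$, make it hold $(f\otimes V)\oplus(f'\otimes V^\perp)$ at level $\mu=\lambda(1+q)/(2q)$.

- For weight updates, $f=(q,1)$ and $f'=(0,1)$. Both truncations satisfy $\lambda\le\sigma_k\le\sigma_1\le\mu$ and $\sigma_{k+1}\le2q\sigma_k$.
- For column additions, $f=(1,0)$ and $f'=(1,-1)$. The two eigenvalue gaps are at least $\lambda(1-q)^2/(2q)$ and $\lambda/2$.

With one Map before and one after, Lemma 3 gives the third operation,

$$\textbf{Split:}\qquad V\oplus0\ \longmapsto\ V\oplus V^\perp .$$

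### 3.2 Simulating Arithmetic

A *program* acts on registers $\xi_1,\dots,\xi_{12}$, which start at zero. Each instruction has the form $\xi_i\gets u\circ v$, where $\circ\in\{+,-,\times\}$ and each operand is a register or one of $0,\frac12,1$. There are no loops or branches. The program is *bounded* if all its values lie in $[-2,2]$. Its *output* is the final value of $\xi_1$.

Add a constant $\xi_0=1$ and a spare register $\xi_{13}=0$. Take $k=d=14$, so that $m=154$. We store $\xi=(\xi_0,\dots,\xi_{13})$ as the line spanned by $(\xi,0)$ in the work space. Affine instructions are Maps. The other two ingredients are as follows.

**Algorithm 1: Multiply** ($\xi_{13}\gets\xi_a\xi_b$, where $1\le a,b\le12$)

1. Split, obtaining $\mathrm{span}(\xi)\oplus\xi^\perp$.
2. Cut by $(0,e_j)$ for each $j\notin\{0,b\}$, and then by $(e_a,e_b)$. The line through $(\xi,\ \xi_a\xi_be_0-\xi_ae_b)$ remains.
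3. Map by $(u,\zeta)\mapsto(u,\zeta+u_ae_b)$, and then rotate coordinate $\zeta_0$ into $u_{13}$.

**Algorithm 2: Erase** ($\xi_i\gets0$, where $i\ge1$)

1. Split, Cut by $(e_0,0)$, and exchange the two blocks, obtaining $\xi^\perp\oplus0$.
2. Cut by $(e_i,0)$, obtaining $V\oplus0$ with $V=\xi^\perp\cap e_i^\perp$.
3. Split, obtaining $V\oplus\mathrm{span}(\xi,e_i)$.
4. Cut by $(e_j,0)$ for each $j\notin\{0,i\}$, Cut by $(0,e_i)$, and exchange the blocks.

**Definition 3.** The following families have $m=154$ and $k=14$. Their constants are those supplied by Lemma 4.

- $\mathcal W(\eta)$ consists of sequences of weight updates to an $m\times m$ matrix, starting from a diagonal 0/1 matrix. The updates come from a finite set of rational matrices that depends only on $\eta$. Every $B_t$ satisfies $1\le\sigma_k\le\sigma_1\le C_\eta$ and $\sigma_{k+1}\le\eta\sigma_k$.
- $\mathcal C$ consists of sequences of column additions, each with $O(1)$ columns, starting from an $m\times k$ matrix. All input entries are integers of magnitude $T^{O(1)}$. Every $B_t$ satisfies $\sigma_k-\sigma_{k+1}\ge1$.

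Both families are separated.

**Lemma 4 (Simulation).** Fix $\eta\in(0,1)$ and one of the families $\mathcal W(\eta)$, $\mathcal C$. A bounded program of length at most $M$ with output $x$ can be converted, in expected time $\widetilde O(M)$, into a sequence of $T=\Theta(M)$ updates in that family. At the end, a fixed row has leverage score exactly $x^2/(1+x^2)$. The updates for a prefix of the program depend only on that prefix and on $M$.

### 3.3 Programs That Are Hard to Evaluate

The map $c\mapsto2c^2-1$ doubles an angle. It therefore lets a short program inspect a distant block of binary digits without branching.

**Lemma 5.** Let $a\ge0$ and $J\ge1$ be integers. There is a program of length $O(a+J)$, constructible in time $\widetilde O(a+J)$, with the following property. Started with any $y\in[0,1]$ in a given register, it stays bounded and outputs, with error at most $2^{-9}$, the number

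$$\Phi=\prod_{j=0}^{J-1}\cos(2^j\pi\psi),\qquad\psi=2^ay .$$

We next place the number of satisfying assignments of a formula in such a block. The program enumerates about half of the variables. The other half are handled simultaneously in different digits of its registers.

**Lemma 6.** Given a formula with $n$ variables and size $2^{o(n)}$, one can construct in time $2^{n/2+o(n)}$ a bounded program of length $2^{n/2+o(n)}$. Its output $x$ satisfies $|x|\le0.04$ if the formula is satisfiable, and $|x|\ge0.99$ otherwise.

### 3.4 Main Result

**Theorem 1 (Main result).** Fix $\eta\in(0,1)$, and let $\mathcal F$ be either $\mathcal W(\eta)$ or $\mathcal C$.

1. **Time.** Suppose that a bounded-error algorithm tracks $\mathcal F$ in total time $O(T^{2-\varepsilon})$ for some $0<\varepsilon\le1$, even with the whole sequence given in advance. Then satisfiability of formulas of size $2^{o(n)}$ can be decided in time $2^{(1-\varepsilon/2+o(1))n}$, and Formula-SETH is false.
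2. **Memory.** Every bounded-error algorithm that tracks $\mathcal F$ while reading the updates once, in order, uses $\Omega(T)$ bits of memory.
3. **Upper bound.** Consider any separated sequence in which $m$ and the dimensions of $\widetilde A_0$ and of each update are bounded by constants. Given $T$, a deterministic algorithm maintains all leverage scores with error $2^{-T}$, using $\widetilde O(T)$ bit operations per update and $\widetilde O(T)$ bits of memory.

The next bound is much smaller than that in part 1, but it needs no hypothesis and holds at rank one.

**Theorem 2.** There is a constant $C$ for which the following holds, with $k=1$ and $31\times31$ matrices. Consider a zero-error data structure with $\Theta(\log T)$-bit cells. Suppose that it supports separated sequences of $T$ weight updates, with $C$ as the implied constant in Definition 1, and answers leverage score queries between updates with error $T^{-C}$. Then its expected amortized cost is $\Omega(\log T)$ cell probes per operation.

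### 3.5 Comparison with Previous Bounds

**Table 1.** Costs on separated sequences with bounded rank, number of rows and update dimensions.

| Source | Model and restrictions | Bound |
|---|---|---|
| Deng et al. (2024) | exact real arithmetic | $O(1)$ per update |
| Theorem 1(3) | bit operations | $\widetilde O(T)$ per update |
| Theorem 1(1) | word RAM, Formula-SETH, error $1/10$ | $T^{1-o(1)}$ amortized, lower bound |
| Theorem 1(2) | one pass, error $1/10$ | $\Omega(T)$ bits of memory |
| Theorem 2 | cell probe, zero error, accuracy $T^{-C}$ | $\Omega(\log T)$ amortized |

On $\mathcal W(\eta)$, the five factors stored by Deng et al. contain $O(1)$ numbers. By Theorem 1(2), an implementation that stores only these factors must give some of the numbers $\Omega(T)$ bits. This remains true however often it resets or reorthogonalizes them. By Theorem 1(1), a different representation cannot save a polynomial factor in time under Formula-SETH.

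## 4 Numerical Example

The simplest Map already shows the loss of precision, and it can be checked by hand. Let $k=1$, let $\widetilde A_0$ be the projector onto the line through $(1,\xi,0)$, and alternate the weight updates $\Delta$ and $-\Delta$, where

$$\Delta=\frac12\begin{pmatrix}0&0&0\\0&-1&1\\0&1&1\end{pmatrix}.$$

The first update gives the projector onto $(1,\xi,\xi)$, and the second gives the projector onto $(1,2\xi,0)$. Each truncation has $\sigma_1=1$ and $\sigma_2\le1/\sqrt2$. After each pair the untruncated data matrix is back at its initial value, but $\xi$ has doubled.

**Table 2.** Exact leverage score of the second row.

| Number of updates | 100 | 106 | 112 |
|---|---|---|---|
| $\xi=0$ | $0$ | $0$ | $0$ |
| $\xi=2^{-53}$ | $1/65$ | $1/2$ | $64/65$ |

Thus a perturbation of the size of one double-precision rounding error changes the answer completely after about a hundred updates. Such sensitivity alone does not imply hardness, since this example has a closed form. The time lower bound also needs multiplication, which Split provides.

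## 5 Conclusion

Repeated rank-$k$ truncation simulates bounded arithmetic exactly, with well-separated singular values at every step. Under Formula-SETH, following the two families above in finite precision takes $T^{2\pm o(1)}$ total time, although constant time per update suffices in real arithmetic.

These are worst-case bounds on forward error. They do not rule out fast backward-stable methods, or fast methods that approximate the data matrix by another process. We leave open whether the quadratic bound holds for $k=1$, and whether it holds for column additions with polynomially bounded entries and a constant relative gap.

## A Omitted Proofs

We use two standard facts.

**(F1)** Every nonnegative integer is a sum of four squares, and such squares can be found in expected polynomial time (Rabin and Shallit, 1986; Pollack and Treviño, 2018). Applying this to the pivots of an $LDL^\top$ factorization shows that every rational positive semidefinite $r\times r$ matrix equals $K^\top K$ for a rational $K$ with $4r$ rows. For fixed $r$, bit lengths grow by only a constant factor.

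**(F2)** For subspaces of equal dimension, $\|Q_H-Q_{H'}\|$ is the largest distance from a unit vector of $H$ to $H'$.

### Proof of Lemma 1

The matrix $R$ is symmetric and vanishes on $W'$.

For a weight update, take $\Delta=Q_P+Q_F-I_{\mathcal E}$ on $\mathcal E$, and adjust the filler block to that of $\Pi(W')$. Then $S+\Delta=\Pi(W')+R$, where the two terms have orthogonal ranges. This proves the first claim.

For a column addition, take $\Delta=\lambda(Q_P+cQ_F)$ on $\mathcal E$, and raise the first $k-\dim W'$ filler entries to $(1+c)\lambda$. This $\Delta$ is positive semidefinite because $\dim W'\le\dim W$. On $\mathcal E$ we have $S+\Delta=\lambda Z$ with $Z=Q_W+Q_P+cQ_F$. The matrix $Z$ acts as $1+c$ on $W'$. Since $Q_W+Q_P$ is a projector and $c\le1$,

$$\begin{aligned}(1+c)I-Z&=(I-Q_W-Q_P)+c(I-Q_F)\\&\succeq c(2I-Q_W-Q_P-Q_F)\\&=c(I-Q_{W'}-R)\ \succeq\ c(1-\eta)(I-Q_{W'}).\end{aligned}$$

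This gives both the new state and the gap. ∎

### Proof of Lemma 2

**Moving between nearby subspaces.** Let $H,H'\subseteq\mathcal E$ be rational subspaces of equal dimension with $\|Q_H-Q_{H'}\|\le\eta$, and let $W\subseteq H$. Take $(P,F)=(\mathcal E\ominus H,\,H')$. Then

$$W'=\{y\in H':Q_Hy\in W\},\qquad R=Q_{H'\ominus W'}-Q_{H\ominus W}.$$

The projection $Q_H:H'\to H$ is bijective, so $\dim W'=\dim W$.

Let $x\in H\ominus W$ be a unit vector. For $y\in W'$ we have $\langle Q_{H'}x,y\rangle=\langle x,Q_Hy\rangle=0$. Hence $Q_{H'}x$ lies in $H'\ominus W'$, at distance at most $\eta$ from $x$. By (F2), $\|R\|\le\eta$, so this is an $\eta$-step.

**Positive definite maps.** Let $H$ be the work space and let $H'=\{(w,Kw):w\in H\}$, where $K$ is a rational map into the scratch space. Then

$$\|Q_H-Q_{H'}\|=\|K\|/\sqrt{1+\|K\|^2}.$$

The step from $H$ to $H'$ sends $w$ to $(w,Kw)$. The step back sends this vector to $(y,0)$, where $(y-w,-Kw)\perp H'$. That condition means $y=(I+K^\top K)w$.

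By (F1), every rational positive definite $G$ is a positive multiple of such a matrix $I+K^\top K$. Scalar multiples have the same action on subspaces, so two steps implement $G$.

To obtain a prescribed $\eta$, put $G_j=I+(j/r)(G-I)$ and write $G$ as the product of the matrices $G_{j+1}G_j^{-1}$ for $0\le j<r$. The $G_j$ commute, so these factors are rational and positive definite. They tend uniformly to $I$ as $r\to\infty$. For large $r$, each factor is therefore a multiple of some $I+K^\top K$ with $\|K\|\le\eta$.

**General maps.** By Gaussian elimination, a rational $G$ with positive determinant is a product of a positive diagonal matrix and $O(d^2)$ elementary shears. Each shear is a product of three rational positive definite matrices, because

$$\begin{pmatrix}1&t\\0&1\end{pmatrix}=(NJN^\top)(NN^\top)^{-1}J^{-1},\qquad N=\begin{pmatrix}1&2t\\0&1\end{pmatrix},\quad J=\begin{pmatrix}1&0\\0&2\end{pmatrix}.$$

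This proves the claim about Map.

For the last sentence of the lemma, omit the subdivision into $r$ factors. There are then $O(1)$ positive definite factors, each with $O(\log T)$-bit entries. Divide each by the largest power of two not exceeding its least eigenvalue. The resulting $K$ has $O(\log T)$-bit entries and norm $T^{O(1)}$, as required.

**Cut.** Put $\hat\nu=\nu/\|\nu\|$, $W'=W\cap\nu^\perp$ and $w=Q_W\hat\nu/\|Q_W\hat\nu\|$. Then $W=W'\oplus\mathrm{span}(w)$ and $\langle w,\hat\nu\rangle\ge\kappa$.

Apply Map with $I+r\hat\nu\hat\nu^\top$, for an integer $r\ge1/(\kappa\eta)$. This map fixes $W'$. It sends $w$ to a vector $w'\perp W'$ whose angle with $\nu$ has tangent at most $1/((1+r)\kappa)\le\eta$.

Now take $(P,F)=(0,\nu^\perp)$. Here $R=Q_{\mathrm{span}(w')}-\hat\nu\hat\nu^\top$ has norm at most $\eta$, and the result is $W'$. ∎

### Proof of Lemma 3

Put

$$X=\frac q{1+q}\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad Y=\frac1{1+q}\begin{pmatrix}1&-q\\-q&q^2\end{pmatrix},\qquad O=\begin{pmatrix}1&0\\0&0\end{pmatrix}.$$

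Then $X+Y=\mathrm{diag}(1,q)$. Both $X$ and $Y$ have rank one, with nonzero eigenvalues $\alpha=2q/(1+q)$ and $\beta=(1+q^2)/(1+q)$. These satisfy $q<\alpha<\beta<1$ and $\lambda=\mu\alpha$. The work block of the state is $\mu X\otimes Q_V$.

**First update.** Add $\mu Y\otimes I$. The work block becomes

$$\mu\bigl(\mathrm{diag}(1,q)\otimes Q_V+Y\otimes Q_{V^\perp}\bigr).$$

The eigenvalues $\mu$ and $\mu\beta$ have total multiplicity $d=k$. All other eigenvalues, including those of the filler block, are at most $\mu\alpha$. Truncation therefore leaves

$$\mu\bigl(O\otimes Q_V+Y\otimes Q_{V^\perp}\bigr)$$

and clears the filler block. The ratio is $\alpha/\beta\le2q$, and the gap is $\mu(\beta-\alpha)=\lambda(1-q)^2/(2q)$.

**Second update, for weights.** Add $\mu(I-O-Y)\otimes I$. This gives

$$\mu\bigl((I-Y)\otimes Q_V+(I-O)\otimes Q_{V^\perp}\bigr).$$

The eigenspace for $\mu$ is $((q,1)\otimes V)\oplus((0,1)\otimes V^\perp)$. The remaining eigenvalues are $0$ and $\mu(1-\beta)\le\mu q$.

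**Second update, for columns.** Add $\mu\,\mathrm{diag}(0,1-q)\otimes I$. This gives

$$\mu\bigl(\mathrm{diag}(1,1-q)\otimes Q_V+(I-X)\otimes Q_{V^\perp}\bigr).$$

The eigenspace for $\mu$ is $((1,0)\otimes V)\oplus((1,-1)\otimes V^\perp)$. The gap is $\mu q\ge\lambda/2$. Both matrices added in this version are positive semidefinite. ∎

### Proof of Lemma 4

**Correctness.** The space $\xi^\perp$ has the basis $e_j-\xi_je_0$, $j\ge1$.

In Algorithm 1, the Cuts by $(0,e_j)$ remove these basis vectors one at a time. They leave the vectors $(t\xi,\ z(e_b-\xi_be_0))$ with $t,z\in\mathbb R$. The last Cut imposes $t\xi_a+z=0$, which gives the stated line.

In Algorithm 2, the space $V$ has the basis $e_j-\xi_je_0$, $j\notin\{0,i\}$, and $V^\perp=\mathrm{span}(\xi,e_i)$. The Cuts in line 4 remove all of $V$ and leave the line through $\xi-\xi_ie_i$.

Exchanges of coordinates or blocks are done by right-angle rotations, which have determinant 1. The Map that completes Split is $G\otimes I$, where $G$ sends $f,f'$ to the two coordinate axes, with signs chosen so that $\det G>0$.

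To execute $\xi_i\gets u\circ v$, first put the result in $\xi_{13}$, using a Map if it is affine and Multiply otherwise. Then Erase $\xi_i$ and rotate $\xi_{13}$ into position $i$. At the end of the program, Erase every register except $\xi_1$. The state then holds the line through $e_0+xe_1$, so the row of $e_1$ has leverage score $x^2/(1+x^2)$.

**Uniformity.** Each subspace to which a Cut is applied has a basis depending polynomially on $\xi$, so its projector is continuous in $\xi$. Each Cut lowers the dimension for every value of the registers. By compactness of $[-2,2]^{13}$, a single $\kappa>0$ works for all Cuts. There are finitely many possible instructions. Hence each is implemented by a fixed list of $\eta$-steps and applications of Lemma 3.

**Weight updates.** Start from $\Pi(\mathrm{span}(e_0,0))$, and fix a rational $q\le\eta/2$. Steps preserve level 1. After each application of Lemma 3, restore this level by adding $-cI$ a fixed number $r$ of times, where $c=(\mu-1)/r\le\eta$.

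Each such update turns $\lambda\Pi(W)$ into a matrix whose singular values are $\lambda-c\ge1$ on the range of $\Pi(W)$ and $c$ elsewhere. Truncation gives $(\lambda-c)\Pi(W)$. All conditions defining $\mathcal W(\eta)$ follow.

**Column additions.** Use $\eta=1/2$. Let $N=\Theta(M)$, $N\ge3$, bound the total number of steps and applications of Lemma 3. Call each of these a *stage*. Set $c=1/N$ and $q=N/(N+2)$, so that every stage multiplies the level by $1+1/N$.

If a stage starts at level $\lambda$, each of its updates is $\lambda\overline\Delta$. Here $\overline\Delta$ belongs to a list of $O(1)$ positive semidefinite matrices with $O(\log N)$-bit rational entries. By (F1), write each as $K^\top K$. Choose a multiple $\Lambda=N^{O(1)}$ of $N$ that makes every $\Lambda K$ integral.

Start at level $\lambda_0=(N^3\Lambda)^2$, which is realized by an integer $m\times k$ matrix. Before each stage, round the level up to a multiple of $\Lambda^2$. This is done by adding $hI$ for an integer $0\le h<\Lambda^2$, which takes $\lambda\Pi(W)$ to $(\lambda+h)\Pi(W)$ with gap $\lambda$. Since $N$ divides $\Lambda$, the level is again an integer after the stage.

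The update $hI$ needs at most $4m$ integer columns, by (F1). For the other updates, write $\lambda/\Lambda^2=a_1^2+\dots+a_4^2$ and use

$$E=[\,a_1\Lambda K^\top\ \cdots\ a_4\Lambda K^\top\,].$$

This is an integer matrix with $16m$ columns, and $EE^\top=\lambda\overline\Delta$.

All levels lie between $\lambda_0$ and $(1+1/N)^N(\lambda_0+N\Lambda^2)<6\lambda_0$. By Lemmas 1 and 3, every eigenvalue gap is at least

$$\lambda_0\min\Bigl\{\frac1{2N},\ \frac2{N(N+2)},\ \frac12\Bigr\}\ge\frac{\lambda_0}{N^2}.$$

Consequently

$$\sigma_k(B_t)-\sigma_{k+1}(B_t)\ge\frac{\lambda_0/N^2}{2\sqrt{6\lambda_0}}\ge\frac{N\Lambda}5\ge1 .$$

In both families, pad with zero updates so that $T$ depends only on $M$. Each update is generated in expected polylogarithmic time, without evaluating the program. ∎

### Proof of Lemma 5

Put $p=a+J+10$. Compute a dyadic number $\tilde\pi$ with $O(p)$ bits and $|\tilde\pi-\pi|\le2^{-p}$. This takes time $\widetilde O(p)$ (Brent, 1976).

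The program loads $\tilde\pi/4$ by Horner's rule. It then forms $\theta=2^{-p}\tilde\pi y$ by one multiplication and $p-2$ halvings, and computes

$$c_0=1-\theta^2/2=\cos\theta',\qquad\theta'=2\arcsin(\theta/2).$$

We have $0\le\theta\le2^{2-p}$ and $|\theta'-\theta|\le\theta^3$. Hence

$$|2^p\theta'-\pi y|\le2^{-p}+2^{6-2p}\le2^{1-p}.$$

The iteration $c_{i+1}=2c_i^2-1$ gives $c_i=\cos(2^i\theta')$ exactly. Therefore $c_{p+a+j}$ differs from $\cos(2^j\pi\psi)$ by at most $2^{a+j+1-p}$. The program multiplies these $J$ values. All factors lie in $[-1,1]$, so the total error is at most $2^{a+J+1-p}=2^{-9}$. All intermediate values lie in $[-2,2]$, and four registers suffice. ∎

### Proof of Lemma 6

By Spira (1971) and Barrington (1989), the formula can be converted in polynomial time into a width-5 permutation branching program of length $L=2^{o(n)}$. Each instruction reads one variable and applies one of two permutations of $\{1,\dots,5\}$. The formula is true exactly when the product sends 1 to 2. Pad the program so that $L\ge n$.

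**A generating polynomial.** Let $b=\lceil\sqrt{n\log_2L}\,\rceil=o(n)$ and $g=\lfloor n/(2b)\rfloor$. Divide the first $gb$ variables into blocks $0,\dots,g-1$. Regard the value of a block as an integer in $[0,2^b)$. Let $v$ range over assignments to the other variables.

For fixed $v$, instruction $j$ is a permutation matrix $\rho_{j,v}(a)$ that depends on the value $a$ of one block $r(j)$. Set $r(j)=0$ if the instruction reads a variable of $v$. Let $L_r$ count the instructions assigned to block $r$, and define

$$\Gamma=2^bL,\qquad C=4^b\Gamma^g,\qquad\tau=LC,\qquad c(r,a)=a\Gamma^r+a^2\Gamma^g\le C .$$

Consider

$$F(z)=\sum_v\ \Bigl(\prod_{r=0}^{g-1}\sum_az^{L_r(C-c(r,a))}\Bigr)\ \Bigl(M_{L,v}(z)\cdots M_{1,v}(z)\Bigr)_{2,1},$$

where $M_{j,v}(z)=\sum_az^{c(r(j),a)}\rho_{j,v}(a)$.

A term of the expansion chooses $v$, a value $a_r^*$ for each block, and a value $a_j$ for each instruction, such that the chosen permutations send 1 to 2. Its exponent minus $\tau$ is

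$$\sum_{r=0}^{g-1}\Gamma^r\sum_{j:\,r(j)=r}(a_j-a_r^*)\;+\;\Gamma^g\sum_j\bigl(a_j^2-(a^*_{r(j)})^2\bigr).$$

Suppose this number is zero. Each inner sum in the first part has absolute value below $\Gamma$. Reducing successively modulo $\Gamma$ shows that all these sums vanish, and then the last sum vanishes too. It follows that

$$\sum_j(a_j-a^*_{r(j)})^2=\sum_j\bigl(a_j^2-(a^*_{r(j)})^2\bigr)-2\sum_ra_r^*\sum_{j:\,r(j)=r}(a_j-a_r^*)=0 .$$

Thus the exponent equals $\tau$ exactly when $a_j=a^*_{r(j)}$ for all $j$. The coefficient $F_\tau$ is therefore the number of satisfying assignments. All coefficients are nonnegative integers, and their sum is at most $2^h$, where $h=n+bL$.

**Evaluating the polynomial.** Put $w=h+12$. The program first computes $y=2^{-h}F(2^{-w})\in[0,1]$.

For each $v$, it applies the $L$ matrices and the $g$ scalar factors to the first unit vector, scaling each by $2^{-b}$. It adds the second component of the result, scaled by $2^{-(n-gb)}$, to an accumulator.

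Five registers hold the current vector and five accumulate the next one. One register is the accumulator, and the last holds the current term. Each power of $1/2$ is generated in that last register by squaring and halving, in $O(\log(w\tau))$ instructions. All values lie in $[0,1]$, since the scaled factors are nonnegative and have column sums at most 1.

**Testing the coefficient.** Apply Lemma 5 with $a=h+w(\tau-1)$ and $J=w+4$. Then $\psi=\sum_iF_i2^{w(\tau-1-i)}$. The terms with $i<\tau$ are integers, and the others sum to at most $2^{h-w}=2^{-12}$. Hence the fractional part $\psi_0$ of $\psi$ satisfies

$$F_\tau2^{-w}\le\psi_0\le F_\tau2^{-w}+2^{h-2w},\qquad\psi_0\le2^{-12}.$$

The double-angle formula gives

$$|\Phi|=\frac{|\sin(2^J\pi\psi_0)|}{2^J\sin(\pi\psi_0)},$$

with value 1 when $\psi_0=0$.

- If $F_\tau=0$, then $2^J\psi_0\le2^{-8}$, so $|\Phi|>0.999$.
- If $F_\tau\ge1$, then $\sin(\pi\psi_0)\ge2\psi_0\ge2^{1-w}$, so $|\Phi|\le2^{-5}$.

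Allowing for the error $2^{-9}$ gives the stated bounds on the output.

**Length.** For large $n$ we have $n/2-b<gb\le n/2$, $g\log_2L\le b/2$ and $n\le L\le2^b$. Hence $\tau\le2^{n/2+O(b)}$ and $w=2^{O(b)}$. The length of the program is

$$O\bigl(2^{n-gb}(L+g)2^b\log(w\tau)+w\tau\bigr)=2^{n/2+O(b)} .$$

The construction time has the same form. ∎

### Proof of Theorem 1

**Time.** Apply Lemma 6 and then Lemma 4. This gives a sequence in $\mathcal F$ with $T=2^{n/2+o(n)}$. The final leverage score is below $0.01$ if the formula is satisfiable, and above $0.49$ otherwise. Tracking distinguishes the two cases, in total time $\widetilde O(T)+O(T^{2-\varepsilon})+2^{n/2+o(n)}$.

**Memory.** In the indexing problem, Alice has $x\in\{0,1\}^n$ and Bob has an index $i$. Alice sends one message, from which Bob must find $x_i$. A bounded-error protocol needs $\Omega(n)$ bits (Kremer et al., 1999).

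Alice writes a program of length $O(n)$ that loads $y=\sum_jx_j2^{-10(j-1)-1}$ by Horner's rule. She runs the tracking algorithm on the corresponding updates and sends its memory to Bob. Bob continues with the program of Lemma 5, for $a=10(i-1)$ and $J=1$. They use a common length bound $M=O(n)$ in Lemma 4, so Bob can generate his updates without knowing $x$. To fix the starting level of his part, Alice may also send its $O(\log n)$ bits.

The fractional part of $2^ay$ lies in $[x_i/2,\ x_i/2+2^{-10}]$. Thus $|\Phi|>0.999$ if $x_i=0$, and $|\Phi|<0.004$ if $x_i=1$. Tracking reveals $x_i$, and $T=\Theta(n)$.

**Upper bound.** Store $X_t=\widetilde A_t$ for weight updates, and $X_t=\widetilde A_t\widetilde A_t^\top$ for column additions. These matrices have bounded size and obey $X_t=[Z_t]_k$ with $Z_t=X_{t-1}+\Delta_t$. Truncation does not increase the norm. Hence, for some $M=T^{O(1)}$, every $Z_t$ has norm at most $M$ and singular value gap at least $1/M$.

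Write $[Z]_k=P(Z)Z$, where $P(Z)$ projects onto the top $k$ eigenvectors of $ZZ^\top$. The leverage scores are the diagonal entries of $P(Z_t)$. The eigenvalue gap of $Z_tZ_t^\top$ is at least $M^{-2}$. By the theorem of Davis and Kahan (1970), a perturbation of $Z_t$ of norm $\delta\le M^{-3}/12$ changes $P(Z_t)$ by $O(M^3\delta)$ and $[Z_t]_k$ by $O(M^4\delta)$.

Suppose each update is computed with local error $2^{-p}$. Induction bounds the accumulated error by $T^{O(t)}2^{-p}$ after $t$ updates. A suitable $p=O(T\log T)$ keeps it below $2^{-T}$ and within the range of the perturbation bound.

It remains to compute $P(Z)$ to $p$ bits for the stored approximation $Z$. Approximating the eigenvalues of $ZZ^\top$ to $O(\log T)$ bits locates a number $\theta$ in the middle third of the gap. Scale $ZZ^\top-\theta I$ to a matrix $G$ whose eigenvalues have modulus between $T^{-O(1)}$ and 1, and iterate

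$$G\gets(3G-G^3)/2 .$$

The iteration preserves the signs of the eigenvalues. A modulus $u\le1/2$ grows by a factor of at least $11/8$. A modulus $u\ge1/2$ becomes $u'$ with $1-u'\le\frac32(1-u)^2$. After $O(\log T)$ iterations, $(I+G)/2$ therefore equals $P(Z)$ to the required accuracy.

Each iteration amplifies rounding errors by at most a constant factor, so $O(\log T)$ guard bits suffice. With fast integer multiplication, an update takes $\widetilde O(p)$ bit operations and $\widetilde O(p)$ bits of memory. ∎

### Proof of Theorem 2

We use the lower bound of Clifford and Jalsenius (2011) for online convolution, in the following form. Let $n$ be a power of two and let $q\in[n/2,n]$ be prime. There are fixed values $v_0,\dots,v_{n-1}\in\{0,\dots,q-1\}$ for which the following task needs $\Omega(n\log n)$ expected probes of $\Theta(\log n)$-bit cells. Symbols $a_1,\dots,a_n\in\{0,\dots,q-1\}$ arrive one at a time. After each symbol, the algorithm must output

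$$o_t=\sum_{r=1}^ta_rv_{t-r}\quad\text{modulo }q .$$

We compute the integers $o_t\le n^3$ themselves. Take $d=3$ and $k=1$, so that $m=31$. The state will hold the line through $(1,\kappa,y)$ in the first work block.

Put $\Gamma=100n^3$, and set $v_j=0$ for $j\ge n$. First load $\kappa=\sum_jv_j\Gamma^{-j-1}$, using $n$ Maps of the form $\kappa\gets(\kappa+v_j)/\Gamma$. Start with $y_0=o_0=0$. When $a_t$ arrives, apply the Map

$$y_t=\Gamma y_{t-1}+a_t\kappa-o_{t-1}.$$

Each of these Maps is linear in $(1,\kappa,y)$, with positive determinant and $O(\log n)$-bit entries. By Lemmas 1 and 2, each takes $O(1)$ weight updates, and the resulting sequence is separated.

By induction on $t$,

$$y_t=\sum_{j\ge0}\Gamma^{-j-1}\sum_{r=1}^ta_rv_{t+j-r}.$$

Hence $\kappa,y_t\in[0,1]$ and $0\le\Gamma y_t-o_t\le n^3/(\Gamma-1)<1/50$.

The leverage scores of the first and third coordinates satisfy $\mathrm{lev}_0\ge1/3$ and $y_t=\sqrt{\mathrm{lev}_2/\mathrm{lev}_0}$. Two queries with a sufficiently small inverse-polynomial error determine $\Gamma y_t$ within $1/10$, and rounding gives $o_t$.

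The whole reduction uses $T=\Theta(n)$ updates, $O(n)$ queries and $O(n)$ additional probes. The amortized cost per operation is therefore $\Omega(\log T)$. ∎
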